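\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\C}{\bm{C}}
\newcommand{\D}{\bm{D}}
\newcommand{\G}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\I}{\bm{I}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\X}{\bm{X}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\ua}{\bm{a}}
\newcommand{\ub}{\bm{b}}
\newcommand{\ue}{\bm{e}}
\newcommand{\ug}{\bm{g}}
\newcommand{\us}{\bm{s}}
\newcommand{\ux}{\bm{x}}
\newcommand{\uz}{\bm{z}}
\newcommand{\tps}{\mathrm{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Infomax Has No Spurious Optima for Laplace and Logistic Sources in Large Samples: Global Convergence of the SeDJoCo Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
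\maketitle

\begin{abstract}
The likelihood equations of source separation can be written as a ``Sequentially Drilled'' Joint Congruence (SeDJoCo) problem. They have many solutions, and the algorithms used to solve them are local. We prove, for any number of sources, that every local maximum of the expected likelihood separates the sources, under two assumptions. First, the sources belong to a class of Gaussian scale mixtures which contains the Laplace, logistic and hyperbolic secant laws, and at most one is Gaussian. Second, the score function is a mixture of error functions, as are the hyperbolic tangent of Infomax and the sign function of the Laplace model. For real, non-Gaussian, temporally i.i.d.\ sources in this class and smooth scores such as the hyperbolic tangent, the empirical likelihood has an essentially unique local maximum with high probability, once the sample size exceeds a polynomial in the number of sources and the inverse excess kurtosis. The row-by-row relaxation of the SeDJoCo equations then converges to it from almost every initial matrix. We obtain the same conclusion for semi-blind Gaussian separation in large samples, under an ordering condition on the covariances. Two examples show that the restriction on the sources' tails cannot be dropped, and that the joint cost of independent vector analysis behaves differently.
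\end{abstract}

\section{Introduction}
Maximum Likelihood (ML) estimation and its quasi-ML variants underlie much of Independent Component Analysis (ICA, \cite{pham,cardoso}) and Independent Vector Analysis (IVA, \cite{weiss,ono}). The Infomax algorithm \cite{bell} is the best known example. These methods optimize a non-convex function of an invertible matrix by local steps, whereas their statistical guarantees refer to one particular stationary point. It is therefore important to know whether the iterations can settle anywhere else.

\subsection{From Fixed to Re-Estimated Target-Matrices}
Let $\X=\A\bm{S}$, where $\A$ is an unknown invertible $K\times K$ matrix, $K\ge2$, and the rows of $\bm{S}$ are independent sources of length $T$. We write $\ux[n]$ for the columns of $\X$, $\ub_k^\tps$ for the rows of a demixing matrix $\B$, and $\ue_k$ for the standard basis vectors. Given Positive Definite (PD) target-matrices $\Q_1,\ldots,\Q_K$, the SeDJoCo problem \cite{yeredor} is
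\begin{equation}\label{sed}
\B\Q_k\B^\tps\ue_k=\ue_k,\qquad k=1,\ldots,K.
\end{equation}
Its solutions are the stationary points of
\begin{equation}\label{gcost}
\sum_k\ub_k^\tps\Q_k\ub_k-\log|\det\B|^2 .
\end{equation}
For Gaussian sources with known temporal covariances $\C_k$ (the semi-blind case), the choice $\Q_k=\frac1T\X\C_k^{-1}\X^\tps$ turns \eqref{sed} into the likelihood equations.

Weiss, Yeredor, Cheema and Haardt \cite{weiss} extended \eqref{sed} to several datasets and proved that a solution exists. They also argued that there may be $K!$ essentially different solutions, which they regarded as competing local maxima. Procedures for detecting and correcting a wrong solution appear in \cite{multiple,correction}. For unknown covariances, \cite{weiss} suggests alternating between estimating the covariances from the outputs and solving the SeDJoCo equations.

A widely used alternation of this kind estimates one variance per sample. Given an even contrast function $\rho$, it sets
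\begin{equation}\label{targets}
\Q_k=\frac1T\sum_{n=1}^T\varphi\big(\ub_k^\tps\ux[n]\big)\ux[n]\ux[n]^\tps,\quad \varphi(y)\triangleq\frac{\rho'(y)}{2y}.
\end{equation}
With these targets, \eqref{sed} describes the stationary points of
\begin{equation}\label{ecost}
\widehat J(\B)\triangleq\frac1T\sum_{n,k}\rho\big(\ub_k^\tps\ux[n]\big)-\log|\det\B|^2 .
\end{equation}
Up to constants, this is the negative log-likelihood for independent, identically distributed (i.i.d.) samples with density proportional to $e^{-\rho/2}$. Infomax corresponds to a scaled $\log\cosh$ \cite{cardoso}. From here on we work with costs, so that maxima of the likelihood are minima.

With either kind of targets, the standard relaxation sweeps through $k=1,\ldots,K$ and updates
\begin{equation}\label{relax}
\ub_k\leftarrow\frac{\Q_k^{-1}\ua_k}{\sqrt{\ua_k^\tps\Q_k^{-1}\ua_k}},\qquad \ua_k\triangleq\B^{-1}\ue_k .
\end{equation}
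For fixed targets this is the method of D\'egerine and Za\"{\i}di \cite{degerine}.\footnote{The rule printed in \cite{weiss} makes $\ub_k$ orthogonal to the vectors $\Q_\ell\ub_\ell$, whereas \eqref{relax} makes it orthogonal to the vectors $\Q_k\ub_\ell$, $\ell\ne k$. We analyze \eqref{relax}.} With \eqref{targets} recomputed before each update, it is the auxiliary-function, or iterative projection, algorithm of \cite{miyabe,ono}. Scheibler \cite{scheibler} describes its interpretation as a sequence of SeDJoCo problems.

\subsection{The Sources and the Contrasts}\label{sec_assume}
For a random variable $V\ge0$, let $L_V(t)\triangleq E[e^{-tV}]$. We call $V$ \emph{admissible} if $0<E[V]<\infty$ and
\begin{equation}\label{adm}
m_V(t)\triangleq-\frac{L_V'(t)}{L_V(t)}=\int_{[0,E[V]]}\frac{\nu_V(d\theta)}{1+\theta t}
\end{equation}
for a positive measure $\nu_V$, whose mass is then $E[V]$. These variables are generalized gamma convolutions \cite{bondesson}, and the bound $\theta\le E[V]$ restricts their tails. Positive multiples and independent sums of admissible variables are admissible.

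An \emph{admissible source} has the form $s=\sqrt v\,z$, where $v$ is admissible with $E[v]=1$, and $z$ is an independent standard Gaussian variable, real or circular complex. For example, $v$ may be a non-negative constant plus a sum of independent gamma variables with shape parameters at least $1$. This gives:
\begin{itemize}
\item the Gaussian law and the Laplace law ($v$ exponential);
\item the logistic and hyperbolic secant laws, by the product expansions of their characteristic functions $\omega/\sinh\omega$ and $1/\cosh\omega$;
\item the complex Laplace law (shape $3/2$), and the components of a spherical Laplace vector in $\mathbb{R}^M$ (shape $(M+1)/2$).
\end{itemize}

An \emph{admissible contrast} is a finite, non-zero function
\begin{equation}\label{contrast}
\rho(y)=\int_0^\infty\big(1-e^{-t|y|^2}\big)\,t^{-3/2}\,w(t)\,dt
\end{equation}
with $w\ge0$ non-increasing. Equivalently, the score $\rho'$ is a positive mixture of the functions $\operatorname{erf}(cy)$, $0<c\le\infty$. Up to constant factors, $w(t)=t^{(1-p)/2}$ gives $|y|^p$ for $1\le p<2$, and $w(t)=e^{-t}$ gives $\sqrt{1+|y|^2}-1$. The contrast $\log\cosh|y|$ is admissible because the logistic distribution function is a scale mixture of Gaussian ones \cite{andrews}. The class is closed under $\rho(y)\mapsto a\rho(by)$ for $a,b>0$. The sources may have different laws, and the contrasts need not match them.

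\subsection{Results and Earlier Work}
We call a stationary point a \emph{strict saddle} if its Hessian has a negative eigenvalue. Our main result, Theorem \ref{thm_main}, concerns admissible contrasts and admissible sources, at most one of them Gaussian. It states that every non-separating stationary point of the expected cost is a strict saddle, for every $K$. In particular, this holds for ML separation of Laplace, logistic or hyperbolic secant sources.

The classical analysis of ML and Infomax is local: it determines when a separating point is stable \cite{pham,amari} (see \cite{forre} for a recent exposition of the method). Global results are known for the extraction of one source from whitened data, using the kurtosis \cite{delfosse} or convexity in the squared coefficients \cite{palmer,belkin}. Fourth-order costs on the orthogonal group are studied in \cite{liu,zhai}, and cumulant-based estimators have polynomial-time guarantees \cite{auddy}. On the other hand, spurious optima of entropy and likelihood criteria do occur for some source laws \cite{vrins,ge}. We are not aware of an earlier result which excludes them for the Infomax or Laplace likelihood, over all invertible matrices and for general $K$.

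The proof starts from the known concavity of moments of Gaussian mixtures in the squared coefficients (e.g., \cite{eskenazis}). Concavity alone is insufficient, as Section \ref{sec_limits} shows. We observe that each stationary point also solves a SeDJoCo problem with \emph{diagonal} targets, and we compute the curvature of that problem exactly along a rank-two direction. This direction lies in the family of updates used in \cite{scheibler}. A suitable choice of it reduces the theorem to an inequality for a single output.

Section \ref{sec_theory} proves the main result. Section \ref{sec_finite} treats finite samples, first with smooth contrasts and then in the semi-blind Gaussian model. Section \ref{sec_solve} deduces convergence of the relaxations. Section \ref{sec_limits} contains the two counterexamples, and Section \ref{sec_conc} concludes.

\section{Theoretical Aspects of the Solutions}\label{sec_theory}
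In this section the model may be real or complex. The sources $s_\ell=\sqrt{v_\ell}z_\ell$ are independent and admissible, and each output has its own admissible contrast $\rho_k$. Let $\G\triangleq\B\A$, with rows $\ug_k^\tps$. Up to a constant, the expected cost is
\begin{equation}
J(\G)\triangleq\sum_kE\big[\rho_k(\ug_k^\tps\us)\big]-\log|\det\G|^2 .
\end{equation}
We call $\G$ \emph{separating} if it has exactly one non-zero entry in each row and column.

\subsection{Stationary Points Solve a Diagonal SeDJoCo Problem}
From \eqref{adm} we have $m_V(t)\ge E[V]/(1+tE[V])$. Hence
\begin{equation}\label{mono}
(1+\theta t)L_V(t)\ \text{is non-increasing if }0\le\theta\le E[V].
\end{equation}
Given $v_1,\ldots,v_K$, the $k$-th output is Gaussian with variance $r_k\triangleq\sum_\ell|G_{k\ell}|^2v_\ell$. Thus $E[\rho_k(\ug_k^\tps\us)]=E[\phi_k(r_k)]$, where
\begin{equation}\label{phi}
\phi_k(r)\triangleq E[\rho_k(\sqrt r z)]=\int_0^\infty(1-e^{-tr})\,t^{-3/2}\,\bar w_k(t)\,dt
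\end{equation}
and $\bar w_k(t)=E[|z|\,w_k(t/|z|^2)]$ is again non-increasing. Define
\begin{equation}\label{qdef}
\begin{gathered}
q_{k0}\triangleq E[\phi_k'(r_k)],\qquad q_{k\ell}\triangleq E[\phi_k'(r_k)v_\ell],\\
u_{k\ell}\triangleq q_{k0}/q_{k\ell}-1 .
\end{gathered}
\end{equation}
Let $\langle\cdot\rangle_k$ denote the average over $t>0$ with respect to the probability density $t^{-1/2}\bar w_k(t)L_{r_k}(t)/q_{k0}$. By \eqref{phi} and independence,
\begin{equation}\label{qavg}
q_{k\ell}=q_{k0}\big\langle m_{v_\ell}(|G_{k\ell}|^2t)\big\rangle_k .
\end{equation}
It follows that $u_{k\ell}\ge0$, with equality exactly when $G_{k\ell}=0$ or $s_\ell$ is Gaussian.

The cost $J$ is twice continuously differentiable (see the Appendix). Its stationary points are given by
\begin{equation}\label{stat}
(\G^{-1})_{\ell k}=q_{k\ell}G_{k\ell}^*\qquad\forall k,\ell .
\end{equation}
In the real case these are the equations \eqref{sed} for the targets $\diag(q_{k1},\ldots,q_{kK})$. Since $\G\G^{-1}=\G^{-1}\G=\I$, they imply that the matrix with entries
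\begin{equation}
P_{k\ell}\triangleq q_{k\ell}|G_{k\ell}|^2
\end{equation}
is doubly stochastic. It is a permutation matrix exactly when $\G$ is separating.

At any $\G$, the coefficient of $\tau^2$ in $J(\G+\tau\Del)$, $\tau\in\mathbb{R}$, is
\begin{equation}\label{hess}
\mathcal{H}(\Del)=\mathcal{S}(\Del)-\sum_k\mathcal{N}_k(\Del),
\end{equation}
where
\begin{align}
\mathcal{S}(\Del)&\triangleq\sum_{k,\ell}q_{k\ell}|\Delta_{k\ell}|^2+\re\Tr\big((\Del\G^{-1})^2\big),\\
\mathcal{N}_k(\Del)&\triangleq-2E\Big[\phi_k''(r_k)\Big(\sum_\ell\re(G_{k\ell}^*\Delta_{k\ell})v_\ell\Big)^2\Big].
\end{align}
Here $\mathcal{S}$ is the curvature of the diagonal SeDJoCo cost with its targets held fixed. Each $\mathcal{N}_k$ is non-negative, because $\phi_k$ is concave.

\subsection{Two Lemmas}
\begin{lem}[curvature at a pivot]\label{lem_pivot}
Let $\G$ satisfy \eqref{stat} with arbitrary positive numbers $q_{k\ell}$. Fix a position $(i,j)$ with $G_{ij}$ real, and let
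\begin{equation}\label{dir}
\Del=q_{ij}^{1/2}\,\G\ue_j\ue_i^\tps\G-q_{ij}^{-1/2}\,\ue_i\ue_j^\tps .
\end{equation}
Then
\begin{equation}\label{pivot}
\mathcal{S}(\Del)=\sum_{k\ne i}\sum_{\ell\ne j}P_{kj}P_{i\ell}\left(\frac{q_{k\ell}\,q_{ij}}{q_{kj}\,q_{i\ell}}-1\right).
\end{equation}
\end{lem}
\begin{proof}
Expanding the squares gives
\[
\sum_{k,\ell}q_{k\ell}|\Delta_{k\ell}|^2=\sum_{k,\ell}P_{kj}P_{i\ell}\frac{q_{k\ell}q_{ij}}{q_{kj}q_{i\ell}}-2P_{ij}+1 .
\]
Also $\Del\G^{-1}=q_{ij}^{1/2}\G\ue_j\ue_i^\tps-q_{ij}^{-1/2}\ue_i\ue_j^\tps\G^{-1}$, so
\[
\Tr\big((\Del\G^{-1})^2\big)=P_{ij}+\frac{(\G^{-1})_{ji}^2}{q_{ij}}-2=2P_{ij}-2 .
\]
Add the two expressions and use $\sum_{k,\ell}P_{kj}P_{i\ell}=1$. The terms with $k=i$ or $\ell=j$ vanish.
\end{proof}

The right-hand side of \eqref{pivot} may be positive. The next lemma will show that $\mathcal{N}_i$ outweighs it.

\begin{lem}[an inequality for one output]\label{lem_row}
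Let $V_1,V_2$ be admissible and let $\bar w$ be as in \eqref{phi}. Let $\langle\cdot\rangle$ be the average with respect to the probability density proportional to $t^{-1/2}\bar w(t)L_{V_1}(t)L_{V_2}(t)$. For $a=1,2$ set
\[
\mu_a\triangleq\langle m_{V_a}\rangle,\quad u_a\triangleq\frac{E[V_a]}{\mu_a}-1,\quad\gamma_a\triangleq-\frac{2\langle t\,m_{V_a}'\rangle}{\mu_a},
\]
and let $\lambda\triangleq\mu_1/\mu_2$. Then $u_a,\gamma_a\in[0,1]$. If $u_2\le u_1$, then
\begin{equation}\label{row}
\gamma_1+\lambda\gamma_2-u_2\ \ge\ \tfrac14\,u_1\min\{u_1,\lambda\}.
\end{equation}
\end{lem}
\begin{proof}
Write $x=1/(1+\theta t)$. By \eqref{adm},
\begin{equation}\label{three}
\begin{gathered}
\mu_a=\int\langle x\rangle\,d\nu_{V_a},\qquad \mu_au_a=\int\langle1-x\rangle\,d\nu_{V_a},\\
\mu_a\gamma_a=2\int\langle x(1-x)\rangle\,d\nu_{V_a}.
\end{gathered}
\end{equation}
Fix $0<\theta\le E[V_a]$. By \eqref{mono}, the density of $t$ equals $t^{-1/2}x^n$ times a non-increasing function of $t$, with $n=1$. If $\theta$ is at most both $E[V_1]$ and $E[V_2]$, we may take $n=2$.

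Under the density proportional to $t^{-1/2}x^n$, the variable $x$ has the law $\mathrm{Beta}(n-\frac12,\frac12)$. After weighting by $1-x$, it has the law $\mathrm{Beta}(n-\frac12,\frac32)$. The remaining factor is non-decreasing in $x$, so it cannot lower either mean. Therefore
\[
\langle x\rangle\ge\frac12,\qquad\frac{\langle x(1-x)\rangle}{\langle1-x\rangle}\ge\frac{n-\frac12}{n+1}=\begin{cases}1/4,&n=1,\\1/2,&n=2.\end{cases}
\]
For $\theta=0$ we have $x=1$. Substituting in \eqref{three} yields
\begin{enumerate}
\item $\mu_a\ge E[V_a]/2$;
\item $\gamma_a\ge u_a/2$;
\item $\gamma_a\ge u_a$ if $E[V_a]=\min\{E[V_1],E[V_2]\}$.
\end{enumerate}
The first property gives $u_a\le1$. It also gives $\gamma_a\le1$, since $2x(1-x)\le\frac12$.

If $E[V_1]\le E[V_2]$, the left-hand side of \eqref{row} is at least
\[
(u_1-u_2)+\lambda u_2/2\ \ge\ u_1\min\{1,\lambda/2\},
\]
which suffices. Otherwise $\mu_1\ge E[V_2]/2=(1+u_2)\mu_2/2$, and the left-hand side is at least
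\[
\frac{u_1}2+\frac{1+u_2}2u_2-u_2=\frac{u_1-u_2}2+\frac{u_2^2}2\ \ge\ \frac{u_1^2}4 ,
\]
where we used $u_1^2-u_2^2\le2(u_1-u_2)$.
\end{proof}

The bound $\mu_1\ge E[V_1]/2$ used only that $L_{V_2}$ is non-increasing, so it also holds when $V_2=0$. Consequently $0\le u_{k\ell}\le1$ for all $k,\ell$.

\subsection{Absence of Spurious Minima}
\begin{thm}[all local minima separate]\label{thm_main}
Let the sources and the contrasts be admissible, with at most one Gaussian source. A stationary point of $J$ is a local minimum if and only if it is separating. All other stationary points are strict saddles.
\end{thm}
\begin{proof}
Let $\G$ be stationary and not separating. The set
\[
\mathcal{F}\triangleq\{(k,\ell):0<P_{k\ell}<1\}
\]
contains two positions in one row, and at least one of them belongs to a non-Gaussian source. Choose the pivot $(i,j)\in\mathcal{F}$ with the largest $u_{ij}$, so that $u_{ij}>0$. Multiplying a row by a unit-modulus scalar does not change $J$, so we may assume $G_{ij}>0$. Put
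\[
\begin{gathered}
p\triangleq P_{ij},\qquad b\triangleq\sum_{\ell\ne j}P_{i\ell}=1-p,\\
V_1\triangleq G_{ij}^2v_j,\qquad V_2\triangleq r_i-V_1 .
\end{gathered}
\]
The variables $V_1,V_2$ are independent and admissible, and the average in Lemma \ref{lem_row} is $\langle\cdot\rangle_i$. By \eqref{qavg},
\[
p=q_{i0}\mu_1,\quad b=q_{i0}\mu_2,\quad u_1=u_{ij},\quad bu_2=\sum_{\ell\ne j}P_{i\ell}u_{i\ell}.
\]
Every non-zero entry of row $i$ or column $j$ lies in $\mathcal{F}$. Hence $u_2\le u_1$, and whenever $P_{kj}>0$,
\[
\frac{q_{k\ell}q_{ij}}{q_{kj}q_{i\ell}}=\frac{(1+u_{kj})(1+u_{i\ell})}{(1+u_{ij})(1+u_{k\ell})}\le1+u_{i\ell}.
\]
For the direction \eqref{dir}, Lemma \ref{lem_pivot} now gives
\begin{equation}\label{Sbound}
\mathcal{S}(\Del)\le\sum_{k\ne i}P_{kj}\sum_{\ell\ne j}P_{i\ell}u_{i\ell}=b^2u_2 .
\end{equation}

We turn to $\mathcal{N}_i$. From \eqref{dir},
\[
\sum_\ell G_{i\ell}^*\Delta_{i\ell}v_\ell=\frac{pV_2-(1-p)V_1}{\sqrt p}.
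\]
By \eqref{phi}, $-\phi_i''(r)=\int e^{-tr}t^{1/2}\bar w_i(t)\,dt$. If the law of $(V_1,V_2)$ is weighted by $e^{-tr_i}$ and normalized, the two variables remain independent, and $V_a$ has variance $-m_{V_a}'(t)$. A second moment is at least the variance, so
\begin{equation}\label{Nbound}
\begin{aligned}
\mathcal{N}_i(\Del)&\ge-\frac{2q_{i0}}p\big\langle(1-p)^2t\,m_{V_1}'+p^2t\,m_{V_2}'\big\rangle_i\\
&=(1-p)^2\gamma_1+pb\,\gamma_2 .
\end{aligned}
\end{equation}
Since $\lambda=p/b$, equations \eqref{hess}, \eqref{Sbound} and \eqref{Nbound} give
\begin{equation}\label{neg}
\mathcal{H}(\Del)\le-b^2(\gamma_1+\lambda\gamma_2-u_2).
\end{equation}
This is negative by Lemma \ref{lem_row}, so $\G$ is a strict saddle.

Conversely, let $\G$ be stationary and separating. After relabeling and adjusting phases, $\G=\diag(d_1,\ldots,d_K)$ with $d_k>0$. Then $q_{kk}d_k^2=1$, and $q_{k\ell}=(1+u_{kk})/d_k^2$ for $\ell\ne k$. Write $\Delta_{k\ell}=d_kZ_{k\ell}$. The bound $-2r\phi_k''\le\phi_k'$ of the Appendix yields
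\begin{multline}\label{local}
\mathcal{H}(\Del)\ge\sum_k(\re Z_{kk})^2+\sum_{k<\ell}\Big(|Z_{k\ell}+Z_{\ell k}^*|^2\\
+u_{kk}|Z_{k\ell}|^2+u_{\ell\ell}|Z_{\ell k}|^2\Big).
\end{multline}
At most one $u_{kk}$ vanishes. The form is therefore PD, apart from the directions which rotate the phases of the rows in the complex case. Since $J$ is invariant under those rotations, $\G$ is a local minimum.
\end{proof}

The function $d\mapsto E[d^2v_\ell\,\phi_k'(d^2v_\ell)]$ increases strictly from $0$ to $\infty$. Thus each assignment of sources to outputs carries exactly one local minimum, up to signs or phases.

\section{Finite Observation Lengths}\label{sec_finite}
From here on all quantities are real.

\subsection{The Blind Case}
Let all outputs use the same contrast, and let $\D=\diag(d_1,\ldots,d_K)$ be the positive diagonal stationary point of $J$.

\begin{thm}[a unique local minimum from polynomially many samples]\label{thm_finite}
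Let the sources be admissible and i.i.d.\ in time, with $E[s_\ell^4]-3\ge3\kappa>0$ for all $\ell$. Let $\rho$ be admissible, with bounded second and third derivatives. There is a constant $C$, depending only on $\rho$, such that the following holds with probability at least
\[
1-C(K/\kappa)^{10}/\sqrt T .
\]
Up to the order and signs of its rows, $\widehat J$ has exactly one local minimizer $\widehat\B$. It is the global minimizer, its Hessian is PD, and all other stationary points are strict saddles. For a suitable order and signs, $\|\widehat\B\A-\D\|_{\mathrm F}\le C\varepsilon/\kappa$, where $\varepsilon$ is a random variable with $E[\varepsilon]\le CK^{5/2}/\sqrt T$.
\end{thm}
\begin{proof}
The substitution $\G=\B\A$ changes $\widehat J$ by a constant, so we take $\A=\I$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\rho$. By \eqref{adm}, $E[s_\ell^4]-3=3\int\theta\,d\nu_{v_\ell}$, so $\kappa\le\int\theta\,d\nu_{v_\ell}\le1$. Also, the cumulants of an admissible variable are at most those of an exponential variable with the same mean. Hence the moments of $\ug^\tps\us$ are bounded by absolute constants when $\|\ug\|=1$.

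\emph{Step 1: uniform approximation.} Let $f(\ug)=E[\rho(\ug^\tps\us)]$, and let $\hat f$ be its sample version. The function $y\rho'(y)$ is non-negative and increases to infinity with $|y|$. By the Paley--Zygmund inequality there is $R$, depending only on $\rho$, such that $\ug^\tps\nabla f(\ug)\ge3$ for $\|\ug\|=R$. With suprema over $\|\ug\|\le R+1$, define
\[
\varepsilon\triangleq K\sum_\ell\sup|\partial_\ell(\hat f-f)|+\sum_{\ell,\ell'}\sup|\partial_\ell\partial_{\ell'}(\hat f-f)| .
\]
The derivatives of $\hat f$ are sample means of $\rho'(\ug^\tps\us)s_\ell$ and $\rho''(\ug^\tps\us)s_\ell s_{\ell'}$. These are Lipschitz in $\ug^\tps\us$, with constants $C|s_\ell|$ and $C|s_\ell s_{\ell'}|$. Moreover $E[(s_\ell^2+s_\ell^2s_{\ell'}^2)\|\us\|^2]\le CK$. Symmetrization and the contraction inequality \cite{ledoux} therefore bound the mean of each supremum by $C\sqrt{K/T}$, and $E[\varepsilon]\le CK^{5/2}/\sqrt T$.

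Put $\beta\triangleq\kappa/K$ and $\delta\triangleq c_1\beta^2$, and assume from now on that
\begin{equation}\label{event}
\varepsilon\le c_2\beta^7 .
\end{equation}
We shall choose $c_1$ small, and then $c_2$ small. By Markov's inequality, \eqref{event} has the stated probability.

\emph{Step 2: bounds at a stationary point.} Let $\G$ be stationary for $\widehat J$. Then $\ug_k^\tps\nabla\hat f(\ug_k)=2$. The left-hand side is non-decreasing along rays, and $\ug^\tps\nabla f(\ug)\le C\|\ug\|^2$. Hence $c\le\|\ug_k\|\le R$.

Define $q_{k\ell}$, $u_{k\ell}$ and $P_{k\ell}$ at $\G$ by the expectations of Section \ref{sec_theory}. Since $\phi'$ is bounded, convex and decreasing, $c\le q_{k0}\le C$. As $u_{k\ell}\in[0,1]$, also $c\le q_{k\ell}\le C$. Stationarity gives
\[
(\G^{-1})_{\ell k}=q_{k\ell}G_{k\ell}+O(\varepsilon/K),
\]
so all row and column sums of $(P_{k\ell})$ equal $1+O(\varepsilon)$. We also have
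\begin{equation}\label{uP}
c\kappa P_{k\ell}\le u_{k\ell}\le C\sqrt{P_{k\ell}} .
\end{equation}
Indeed, with $\xi=G_{k\ell}^2\le R^2$, \eqref{qavg} gives
\[
q_{k0}-q_{k\ell}=\int_0^\infty\big(1-m_{v_\ell}(\xi t)\big)L_{r_k}(t)\,t^{-1/2}\bar w(t)\,dt .
\]
The first factor lies between $\kappa\xi t/(1+\xi t)$ and $\xi t/(1+\xi t)$. By Jensen's inequality and \eqref{mono}, $e^{-R^2t}\le L_{r_k}(t)\le1/(1+ct)$. The integral is thus at least $c\kappa\xi$. Its part over $t<1$ is at most $C\xi$. Its part over $t>1$, where $\bar w\le\bar w(1)$, is at most $C\sqrt\xi$.

\emph{Step 3: a mixed output gives a strict saddle.} Let $\mathcal{F}_\delta\triangleq\{(k,\ell):P_{k\ell}\le1-\delta\}$, and suppose that an entire row lies in $\mathcal{F}_\delta$. The largest entry of that row is at least $1/(2K)$. Choose the pivot $(i,j)\in\mathcal{F}_\delta$ with the largest $u_{ij}$. By \eqref{uP},
\[
u_{ij}\ge c\beta,\qquad p=P_{ij}\ge c\beta^2\ge2\delta
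\]
for small $c_1$. For small $c_2$, all other entries of row $i$ and column $j$ then lie in $\mathcal{F}_\delta$, and $b=\sum_{\ell\ne j}P_{i\ell}\ge\delta/2$.

We now repeat the proof of \eqref{neg}. It used stationarity only for the value of $(\G^{-1})_{ji}$ and for the sums of row $i$ and column $j$. Each is now correct up to $O(\varepsilon)$. Thus \eqref{pivot} and \eqref{Sbound} hold up to $O(\varepsilon)$, while \eqref{Nbound} holds exactly, with $1-p=b+O(\varepsilon)$ and $\gamma_1\le1$. The rows and columns of $\G$ have bounded norms, so $\|\Del\|_{\mathrm F}\le C$, and passing from $J$ to $\widehat J$ adds another $O(\varepsilon)$. By \eqref{row}, the curvature of $\widehat J$ along $\Del$ is at most
\[
-\tfrac14b^2u_{ij}\min\{u_{ij},p/b\}+C\varepsilon\le-c\,c_1^2\beta^7+C\varepsilon .
\]
This is negative for small $c_2$.

\emph{Step 4: uniqueness.} Let $\G$ be stationary and not a strict saddle. By Step 3, every row has an entry $P_{k\ell}>1-\delta$. These entries lie in different columns, so we may place them on the diagonal and take $G_{kk}>0$. The off-diagonal part of each row of $\G$ then has norm $O(\sqrt\delta)$.

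Let $h_k(d)\triangleq E[ds_k\rho'(ds_k)]$. The function $\ug^\tps\nabla f(\ug)$ is $C$-Lipschitz on $\|\ug\|\le R$, so $h_k(G_{kk})=2+O(\sqrt\delta)$. Since $h_k(d_k)=2$ and $h_k(d)/d$ is non-decreasing, $|h_k(d)-2|\ge2|d/d_k-1|$. As in Step 2, $c\le d_k\le R$. Consequently
\[
\|\G-\D\|_{\mathrm F}\le C\sqrt{K\delta}\le C\sqrt{c_1}\,\kappa .
\]
By \eqref{local}, and by \eqref{uP} applied at $\D$, the Hessian of $J$ at $\D$ is at least $c\kappa$. Near $\D$, the third derivative of $J$ in a direction $\Del$ is $O(\|\Del\|_{\mathrm F}^3)$. Hence $\widehat J$ is $c\kappa$-strongly convex on a ball of radius $c\kappa$ about $\D$. For small $c_1$ this ball contains $\G$, and it contains at most one stationary point.

Finally, $\rho(y)\ge c|y|-C$, and $\X$ has full row rank almost surely when $T\ge K$. So $\widehat J$ has compact sublevel sets and attains its minimum. Up to the order and signs of its rows, the minimizer must be the point just found. Strong convexity gives $\|\G-\D\|_{\mathrm F}\le C\|\nabla\widehat J(\D)\|_{\mathrm F}/\kappa\le C\varepsilon/\kappa$.
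\end{proof}

We have not tried to optimize the exponent $10$. When the sources are all logistic, or all hyperbolic secant, and $\rho$ is the matching contrast, $\widehat\B$ is the exact ML estimate.

\subsection{The Semi-Blind Gaussian Case}
Lemma \ref{lem_pivot} also applies directly to the single-dataset model of \cite{weiss}. Under mild conditions on the covariances \cite{qml}, its targets satisfy, in probability,
\begin{equation}\label{limit}
\A^{-1}\Q_k\A^{-\tps}\to\diag(q_{k1},\ldots,q_{kK}),
\end{equation}
where now $q_{k\ell}\triangleq\lim_{T\to\infty}\frac1T\Tr(\C_k^{-1}\C_\ell)$, so that $q_{kk}=1$.

\begin{thm}[a condition for a unique local maximum]\label{thm_semi}
Assume \eqref{limit} with $0<q_{k\ell}<\infty$, and suppose that the sources can be numbered so that
\begin{equation}\label{order}
q_{k\ell}<q_{ki}\,q_{i\ell}\qquad\text{whenever }k>i\text{ and }\ell>i .
\end{equation}
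With probability tending to $1$ as $T\to\infty$, the ML estimate is unique up to row signs, the Hessian of \eqref{gcost} is PD there, and every other solution of \eqref{sed} is a strict saddle of \eqref{gcost}.
\end{thm}
\begin{proof}
First take the limiting targets, and let $\G$ be a solution with $\mathcal{S}\ge0$. Suppose that $P_{kk}=1$ for all $k<i$. In \eqref{pivot} with pivot $(i,i)$, only terms with $k,\ell>i$ remain. Their weights sum to $(1-P_{ii})^2$, and their brackets are negative by \eqref{order}. Hence $P_{ii}=1$. By induction, $\G=\I$ up to signs. Taking $k=\ell$ in \eqref{order} gives $q_{ki}q_{ik}>1$, so $\mathcal{S}$ is PD at $\I$.

For targets near the limit, \eqref{sed} bounds both $\G$ and $\G^{-1}$. A limit of solutions with positive semi-definite Hessians is again such a solution. Hence, as the targets approach their limit, all these solutions approach $\I$ up to signs. The cost is strongly convex in a fixed neighborhood of $\I$, so there is only one of them up to signs. It must be the global minimizer.
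\end{proof}

Condition \eqref{order} holds in two familiar models.
\begin{itemize}
\item \emph{Independent envelopes.} Let $\C_k=\diag(v_k[1],\ldots,v_k[T])$, where the known envelopes are drawn from independent, non-constant i.i.d.\ sequences with $E[v_k+1/v_k]<\infty$. Then $q_{k\ell}=E[1/v_k]E[v_\ell]$ for $k\ne\ell$, and \eqref{order} follows from $E[v_i]E[1/v_i]>1$ for all $i$.
\item \emph{First-order autoregressive sources} with poles $-1<a_1<\cdots<a_K<1$ and unit innovation variances. Here $q_{k\ell}=1+(a_k-a_\ell)^2/(1-a_\ell^2)$. For $i<k\le\ell$ we have $q_{k\ell}<q_{i\ell}$. For $i<\ell<k$ we have $q_{k\ell}<q_{ki}$, because $(a_k-a)^2/(1-a^2)$ decreases for $a<a_k$.
\end{itemize}
In these models, and for large $T$, the additional solutions discussed in \cite{weiss} are therefore not local maxima of the likelihood.

\section{Solving SeDJoCo by Relaxations}\label{sec_solve}
We now show that the relaxations avoid strict saddles. The outline of the argument follows Lee \emph{et al.} \cite{lee}. It uses the center-stable manifold theorem \cite[Thm.~III.7]{shub} in the following form. Suppose that the derivative of a smooth map at a fixed point is invertible and has an eigenvalue of modulus larger than $1$. Then the points whose forward orbits stay in a small enough neighborhood of the fixed point form a null set.

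\begin{thm}[global convergence]\label{thm_conv}
Consider the sweeps \eqref{relax} in one of two settings:
\begin{enumerate}
\item[(a)] the targets are fixed and PD, and the cost is \eqref{gcost};
\item[(b)] the targets are \eqref{targets}, the cost is \eqref{ecost}, $\rho$ is admissible and real-analytic, $T\ge2K-1$, and any $K$ columns of $\X$ are linearly independent.
\end{enumerate}
From every invertible initial matrix the iterates converge to a stationary point. For Lebesgue-almost every initial matrix the limit is not a strict saddle. In particular, when the conclusion of Theorem \ref{thm_finite} or Theorem \ref{thm_semi} holds, they converge from almost every initial matrix to a global minimizer, at an eventually linear rate.
\end{thm}
The condition on $\X$ holds almost surely in Theorem \ref{thm_finite}, because the sources have densities.

\begin{proof}
Denote the cost by $F$ and the sweep map by $\Psi$. Both are analytic on the invertible matrices, and $F$ has compact sublevel sets.

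\emph{Convergence.} The function $\rho(\sqrt{\cdot}\,)$ is concave. As a function of the $k$-th row $\ub$, the cost is therefore bounded above by
\[
\ub^\tps\Q_k\ub-2\log(\ua_k^\tps\ub)+\text{const},\qquad\ua_k^\tps\ub>0,
\]
with equal value and gradient at the current row. In setting (a) the two functions coincide. The update \eqref{relax} minimizes this bound. On a sublevel set of $F$, the bound is uniformly strongly convex, and its gradient is uniformly Lipschitz between the old and the new row. Summing over a sweep gives, on that set,
\[
\begin{gathered}
F(\B)-F(\Psi(\B))\ge c\|\Psi(\B)-\B\|_{\mathrm F}^2,\\
\|\nabla F(\B)\|_{\mathrm F}\le C\|\Psi(\B)-\B\|_{\mathrm F}.
\end{gathered}
\]
For an analytic cost, a sequence in a compact set which satisfies these inequalities converges \cite{absil}. Its limit is stationary by the second inequality.

\emph{Instability of strict saddles.} At a stationary point, let $\mH$ be half the Hessian of $F$, with blocks $\mH_{k\ell}$ indexed by the rows of $\B$. Let $\bm{M}_k\triangleq\Q_k+\ua_k\ua_k^\tps$ be half the Hessian of the bound, so that $\bm{M}_k\succeq\mH_{kk}$. The linearized update adds $\bm{d}=-\bm{M}_k^{-1}(\mH\uz)_k$ to the $k$-th block of a perturbation $\uz$. It changes $h(\uz)\triangleq\uz^\tps\mH\uz$ by
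\[
-\bm{d}^\tps(2\bm{M}_k-\mH_{kk})\bm{d}\le-c\|\bm{d}\|^2 .
\]
If $\uz'$ is the result of a full linearized sweep, then $\|\mH\uz\|\le C\|\uz'-\uz\|$. Also $|h(\uz)|\le C\|\mH\uz\|^2$, since $\mH$ is symmetric. Hence
\[
h(\uz')\le h(\uz)-c\,|h(\uz)| .
\]
At a strict saddle we can start with $h(\uz)<0$. Then $|h|$ grows geometrically, so $d\Psi$ has spectral radius larger than $1$. If $\mH$ is PD, the same inequality gives a spectral radius smaller than $1$, and hence linear convergence.

\emph{Null sets in setting (b).} At a stationary point, the Jacobian determinant of the $k$-th update is $\det(\bm{M}_k-\mH_{kk})/\det\bm{M}_k$. With $y_n=\ub_k^\tps\ux[n]$,
\[
\bm{M}_k-\mH_{kk}=-\frac1T\sum_ny_n\varphi'(y_n)\,\ux[n]\ux[n]^\tps .
\]
By \eqref{contrast}, $y\varphi'(y)<0$ for $y\ne0$. At most $K-1$ of the $y_n$ vanish, so this matrix is PD. Thus $d\Psi$ is invertible at every stationary point.

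Each of the two components of the invertible matrices contains a stationary point. The analytic function $\det d\Psi$ therefore vanishes only on a null set, and preimages of null sets under $\Psi$ are null. Cover the strict saddles by countably many of the neighborhoods supplied by the center-stable manifold theorem. An orbit converging to a strict saddle eventually stays in one of them. Its initial point thus lies in a countable union of null sets.

\emph{Null sets in setting (a).} Here $d\Psi$ is singular. However, up to row signs, $\Psi(\B)$ depends only on the flag of subspaces $\operatorname{span}(\ub_{k+1},\ldots,\ub_K)$, $1\le k<K$. So $\Psi$ induces an analytic map $\bar\Psi$ of the connected manifold of flags. At a stationary point, $d\Psi$ and $d\bar\Psi$ have the same non-zero eigenvalues.

We claim that $d\bar\Psi$ is invertible there. Change coordinates so that the stationary point is $\I$. The perturbation of the flag is the strictly lower triangular part of the perturbation $\bm{Z}$ of $\B$. If $\bm{Z}'=d\Psi(\bm{Z})$ has rows $\uz_k'^{\,\tps}$, the linearized updates read
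\[
Z'_{kk}=0,\qquad(\Q_k\uz_k')_\ell=\begin{cases}-Z'_{\ell k},&\ell<k,\\-Z_{\ell k},&\ell>k.\end{cases}
\]
Suppose that the strictly lower triangular part of $\bm{Z}'$ vanishes. Then its last row vanishes, and the equations force its last column to vanish. Continuing with $k=K-1,\ldots,1$ gives $\bm{Z}'=\bm{0}$, and hence $Z_{\ell k}=0$ for $\ell>k$. This proves the claim.

The null-set argument of setting (b) now applies to $\bar\Psi$. The map from matrices to flags is a submersion, so the exceptional initial matrices also form a null set.
\end{proof}

\section{Two Counterexamples}\label{sec_limits}
\subsection{Sources with Rare Bursts}
We show that Theorem \ref{thm_main} fails if the bound $\theta\le E[V]$ is removed from \eqref{adm}. Let $K=7$ and $\rho(y)=|y|$. Let $v_\ell=1+\vartheta\zeta_\ell$, where the $\zeta_\ell$ are independent gamma variables with unit scale and shape $\vartheta^{-3/4}$. The scale of the sources does not affect \eqref{stat} or \eqref{hess}, so we leave it unnormalized. As $\vartheta\to\infty$,
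\[
E[v_\ell]\to\infty,\qquad E\big[\sqrt{\vartheta\zeta_\ell}\big]=O(\vartheta^{-1/4})\to0 .
\]

Let $\bm{O}$ be the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$. It is orthogonal, and the supports of any two rows share exactly two columns. At $\G=d\bm{O}$, the weights $q_{k\ell}$ take one value $q_{\mathrm{in}}$ on the support and one value $q_{\mathrm{out}}$ off it. Choosing $d$ with $d^2q_{\mathrm{in}}=1$ makes $\G$ stationary. With $\Sigma=v_1+\cdots+v_4$ we have $E|\sqrt\Sigma-2|\to0$, and
\[
\frac{q_{\mathrm{out}}}{q_{\mathrm{in}}}=\frac{4E[v_1]\,E[\Sigma^{-1/2}]}{E[\Sigma^{1/2}]}\to\infty .
\]
The entries of $\Del$ off the support do not enter $\mathcal{N}_k$. It therefore suffices to show that $\mathcal{H}$ has a PD limit on the directions $\Delta_{k\ell}=G_{k\ell}x_{k\ell}$, where $x$ is indexed by the $28$ positions of the support.

For these directions, numbering the support of row $k$ as $1,\ldots,4$,
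\[
\mathcal{N}_k=\frac{E\big[\sqrt\Sigma\,(\sum_\ell x_{k\ell}v_\ell/\Sigma)^2\big]}{E[\sqrt\Sigma]}\to\frac1{16}\Big(\sum_\ell x_{k\ell}\Big)^2 .
\]
Join two positions $e,e'$ by an edge if they are opposite corners of a rectangle whose four corners lie in the support. Every position has three neighbors. By orthogonality, the entries of $\bm{O}$ at the corners of such a rectangle have product $-1/16$. Hence
\begin{multline*}
16\Tr\big((\Del\G^{-1})^2\big)=\sum_k\Big(\sum_\ell x_{k\ell}\Big)^2+\sum_\ell\Big(\sum_kx_{k\ell}\Big)^2\\
-\sum_ex_e^2-2\sum_{\{e,e'\}}x_ex_{e'},
\end{multline*}
where the last sum runs over the edges. Adding $\sum q_{k\ell}\Delta_{k\ell}^2=\frac14\sum_ex_e^2$ to the trace, we obtain
\[
16\,\mathcal{H}(\Del)\to\sum_\ell\Big(\sum_kx_{k\ell}\Big)^2+\sum_{\{e,e'\}}(x_e-x_{e'})^2 .
\]
The graph is connected. Indeed, for $a\in\{1,2,4\}$ and indices modulo $7$, the edges between $(k,k+a)$ and $(k-a,k)$ form three $7$-cycles, and each $(k,k)$ is joined to all three through the positions $(k-a,k+a)$. The limit is therefore PD. For large $\vartheta$, $J$ has a strict local minimum at which every output mixes four sources with equal power.

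\subsection{Several Datasets}
In IVA with spherical Laplace sources, each dataset alone has admissible sources. Theorems \ref{thm_main}, \ref{thm_finite} and \ref{thm_conv} thus apply to the dataset-by-dataset separation which \cite{weiss} recommends as an initialization. The joint cost, however, can have local minima at which the datasets are ordered inconsistently. This phenomenon is known \cite{itahashi}, and we recall a short argument.

Take two datasets and two sources $s_\ell^{(m)}=\sqrt{v_\ell}z_\ell^{(m)}$, with $v_1,v_2$ i.i.d.\ gamma of shape $3/2$. The joint cost is
\[
\sum_kE\big\|(y_k^{(1)},y_k^{(2)})\big\|-\sum_m\log|\det\G^{(m)}|^2 ,
\]
where $y_k^{(m)}$ is the $k$-th output in dataset $m$. Let $\G^{(1)}=d\I$, and let $\G^{(2)}$ be $d$ times the transposition matrix. With independent $\chi^2_1$ variables $\eta_1,\eta_2$, put
\[
r=d^2(v_1\eta_1+v_2\eta_2),\qquad r'=d^2(v_2\eta_1+v_1\eta_2).
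\]
The weights at the non-zero and at the zero entries satisfy $4d^2q_{\mathrm{in}}=E[\sqrt r]$ and $4d^2q_{\mathrm{out}}=E[r'/\sqrt r]$. Since $r$ and $r'$ have the same law, strict concavity of the square root gives $q_{\mathrm{out}}>q_{\mathrm{in}}$.

Choose $d^2q_{\mathrm{in}}=1$, which makes the point stationary. As in \eqref{local}, the Hessian is PD in the zero entries and does not couple them to the others. In the non-zero entries the cost is a convex function minus a sum of logarithms. The misaligned point is thus a strict local minimum.

\section{Conclusion}\label{sec_conc}
For admissible contrasts and admissible sources, at most one of them Gaussian, the expected ICA likelihood has no non-separating local maxima, whatever the number of sources. For real, non-Gaussian i.i.d.\ sources in this class and smooth contrasts such as that of Infomax, the empirical likelihood has an essentially unique local maximum with high probability after polynomially many samples, and the relaxations reach it from almost every starting point. The same pivot identity gives a corresponding large-sample result for semi-blind Gaussian separation under \eqref{order}.

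We have not bounded the number of sweeps needed to leave the neighborhood of a saddle, and the finite-sample result does not cover the non-smooth contrast $|y|$. The optimal sample size, and the exact boundary between the source laws that admit spurious optima and those that do not, also remain open.

\appendix[Differentiation of the Expected Cost]
By \eqref{phi},
\[
\sqrt r\,\phi_k'(r)=\int_0^\infty e^{-t}\,t^{-1/2}\,\bar w_k(t/r)\,dt,
\]
which is non-decreasing in $r$, while $\phi_k'$ is decreasing. Hence
\[
0\le-2r\phi_k''(r)\le\phi_k'(r)\le\phi_k'(1)(1+r^{-1/2}).
\]
Near a given invertible $\G$ we have $r_k\ge cv_n$ for some index $n$. Also $|G_{k\ell}|\sqrt{v_\ell}\le\sqrt{r_k}$. The first two derivatives of $\phi_k(r_k)$ with respect to $\G$ are therefore bounded by $C(1+v_n^{-1/2})\sum_\ell v_\ell$. This bound is integrable, because \eqref{mono} gives
\[
E[v_n^{-1/2}]=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}L_{v_n}(t)\,dt<\infty .
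\]
(In the first example of Section \ref{sec_limits}, $v_n\ge1$.) So $J$ is twice continuously differentiable, and we may differentiate under the expectation.

Along $\G+\tau\Del$, the variance $r_k$ changes by
\[
2\tau\sum_\ell\re(G_{k\ell}^*\Delta_{k\ell})v_\ell+\tau^2\sum_\ell|\Delta_{k\ell}|^2v_\ell ,
\]
and $-\log|\det\G|^2$ changes by
\[
-2\tau\re\Tr(\Del\G^{-1})+\tau^2\re\Tr\big((\Del\G^{-1})^2\big)+O(\tau^3).
\]
The terms of first order give \eqref{stat}, and those of second order give \eqref{hess}.

\end{document}
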